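\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ms}{M^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathsf{He}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\vc}{\mathsf{vec}}
\newcommand{\mat}{\mathsf{mat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Mixtures of Low-Rank Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

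\begin{abstract}
In mixed matrix sensing, each Gaussian linear measurement is taken of one of
several low-rank matrices, and its label is withheld. Chen, Ma, Poor and Chen
proved that a three-stage algorithm recovers all the matrices, exactly without
noise and stably under Gaussian noise. We give a short proof of both theorems,
for the same algorithm and the same range of parameters. One elementary
estimate for indicators of intervals controls both the truncation level and
the truncated gradient, and one matrix identity gives linear convergence. The
argument also needs fewer samples and yields a smaller error floor.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the recovery of low-rank matrices
$\Ms_1,\dots,\Ms_K\in\R^{n_1\times n_2}$ from linear measurements whose labels
are missing. The data are pairs $(A_i,y_i)$, $1\le i\le N$, with
\begin{equation}\label{eq:model}
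y_i=\ip{A_i}{\Ms_k}+\zeta_i\qquad\text{for }i\in\Omega_k ,
\end{equation}
where $\zeta_i$ is noise and the partition $\Omega_1,\dots,\Omega_K$ of the
indices is not observed. For Gaussian $A_i$ this is called \emph{mixed matrix
sensing}. Chen, Ma, Poor and Chen \cite{CMPC21} solved it with a number of
samples nearly linear in $\max\{n_1,n_2\}$. Their algorithm estimates the
joint column and row spaces, separates the components inside these spaces by a
tensor method, and refines each component by scaled truncated gradient descent
(ScaledTGD).

The main obstacle in the analysis is the last stage. ScaledTGD discards the
samples whose residuals exceed an empirical quantile. Its search direction is
therefore a discontinuous function of an iterate that itself depends on the
data. In \cite{CMPC21} this is handled by a truncated restricted isometry
property, proved through Lipschitz surrogates, repeated covering arguments and
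a separate treatment of very small thresholds. Two more lemmas locate the
quantile. The contraction of the population update is taken from
\cite{TMC21}, and the tensor stage is treated by adapting the proofs in
\cite{YCS16}.

\subsection{Main contributions}

We prove Theorems 1 and 2 of \cite{CMPC21} in full, without using any of these
intermediate results. Three observations shorten the argument.
\begin{enumerate}
\item \emph{Indicators suffice.} The truncated residual is an integral of
indicators:
\begin{equation}\label{eq:layer}
x\,\ind\{|x|\le t\}
=\int_0^t\big(\ind\{x\in[v,t]\}-\ind\{x\in[-t,-v]\}\big)\,\mathrm{d}v .
\end{equation}
A uniform error $\delta$ for indicators follows from Hoeffding's inequality
and one union bound. It locates the quantile, and it integrates to an error of
order $\delta t$ for the truncated gradient, however small $t$ is. No
smoothing is needed.
\item \emph{The product of the factors obeys a closed recursion.} The
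contraction can be read off from that recursion. One inequality then covers
the iterates both above and below the error floor.
\item \emph{The estimated subspaces need only capture the matrices.} We bound
the part of $\Ms_k$ lost by projection, rather than the angles between
subspaces. This needs no spectral gap.
\end{enumerate}
We also analyze the tensor stage directly, with noise. Beyond textbook
inequalities, we quote two results: the covering number of low-rank matrices
\cite{CP11}, and the guarantee for the tensor power subroutine that the
algorithm calls \cite{AGHKT14}. The original proof relies on both as well, on
the second through \cite{YCS16}.

The shorter proof gives somewhat stronger conclusions.
\begin{itemize}
\item \emph{Sample size.} For a bounded number of components of comparable
norms, with rank $r$, condition number $\kappa$ and $n=\max\{n_1,n_2\}$, the
required $N$ falls from order $nr^3\kappa^4\log N$ to order
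$nr^2\kappa^2+nr\log N$.
\item \emph{Error floor.} The term that persists as $N\to\infty$ is cubic in
the noise level instead of quadratic.
\end{itemize}

\subsection{Notation}

We write $\|X\|$, $\|X\|_\F$, $\sigma_j(X)$ and $X^\dagger$ for the spectral
norm, Frobenius norm, $j$-th singular value and pseudoinverse of $X$.
Vectorization and its inverse are $\vc$ and $\mat$. As in \cite{TMC21}, let
\[
\|X\|_{\F,r}:=\max\{\ip{X}{\Theta}:\rank(\Theta)\le r,\ \|\Theta\|_\F=1\}.
\]
This norm is at most $\|X\|_\F$. It is at least $\|PX\|_\F$ and $\|XQ\|_\F$
for orthogonal projections $P,Q$ of rank at most $r$. For a tensor $T$ of
order three, $T(W,W,W)$ is obtained by applying $W^\top$ along each mode. For
symmetric $T$ we put $\|T\|:=\max_{\|x\|_2=1}|T(x,x,x)|$.

The letters $c,C$ denote positive universal constants, which may change from
line to line, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout,
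$g$ is a standard normal variable and
\[
w(t):=\E\big[g^2\,\ind\{|g|\le t\}\big].
\]

\section{Algorithm}\label{sec:alg}

We recall Algorithm 4 of \cite{CMPC21}. Stages 1 and 3 share the sample
\eqref{eq:model}. Stage 2 uses an independent sample
$(A_i',y_i')_{1\le i\le m}$ of the same form, whose size is written
$N_{\mathsf{MLR}}$ in \cite{CMPC21}. Put $p_k:=|\Omega_k|/N$ and
$r_k:=\rank(\Ms_k)\ge1$.

\subsection{Stage 1: subspace estimation}

Form $Y:=N^{-1}\sum_i y_iA_i$, whose mean is $\bar M:=\sum_kp_k\Ms_k$. With
$\bar r:=\rank(\bar M)$, let the columns of $U$ and $V$ be the $\bar r$
leading left and right singular vectors of $Y$.

\subsection{Stage 2: initialization}

Compress the second sample to $a_i:=\vc(U^\top A_i'V)\in\R^d$, where
$d:=\bar r^2$. The tensor method of Appendix~\ref{app:tensor}, applied to the
pairs $(a_i,y_i')$, returns estimates $\widehat\beta_k$ of
$\beta_k:=\vc(U^\top\Ms_kV)$. Let $X_k^0$ be a best rank-$r_k$ approximation
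of $U\mat(\widehat\beta_k)V^\top$. Its singular value decomposition (SVD)
gives a balanced factorization $X_k^0=LR^\top$ in which $L$ and $R$ have $r_k$
columns.

\subsection{Stage 3: local refinement}

Fix $k$. For a matrix $X$ let $e_i(X):=\ip{A_i}{X}-y_i$, and let $\tau(X)$ be
the least $t$ such that $|e_i(X)|\le t$ for at least $\alpha_kN$ indices. The
truncated gradient is
\[
G(X):=\frac1N\sum_{i=1}^N e_i(X)\,\ind\{|e_i(X)|\le\tau(X)\}\,A_i .
\]
With $G=G(LR^\top)$ and $\eta=\eta_k$, a step of ScaledTGD is
\begin{equation}\label{eq:update}
L^+=L-\eta\,GR(R^\top R)^{-1},\qquad R^+=R-\eta\,G^\top L(L^\top L)^{-1}.
\end{equation}
We write $X_k^t$ for the product of the factors after $t$ steps from $X_k^0$.

\subsection{The full algorithm}

Stage 3 is run once for each $k$, with any parameters in the range
\begin{equation}\label{eq:params}
0<\eta_k\le1.3/p_k,\qquad 0.6\,p_k\le\alpha_k\le0.8\,p_k .
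\end{equation}
Stage 2 returns its estimates in an arbitrary order. As in \cite{CMPC21}, the
parameters $r_k,\eta_k,\alpha_k$ used with an estimate are understood to be
those of the component that it approximates.

\section{Main results}

\subsection{Models and assumptions}\label{sec:assumptions}

Let $\Ms_k=U_k^\star\Sigma_k^\star V_k^{\star\top}$ be a compact SVD, and set
\begin{gather*}
n:=\max\{n_1,n_2\},\qquad r:=\max_kr_k,\qquad
\kappa:=\max_k\frac{\sigma_1(\Ms_k)}{\sigma_{r_k}(\Ms_k)},\qquad
\Gamma:=\frac{\max_k\|\Ms_k\|_\F}{\min_k\|\Ms_k\|_\F},\\
\rho:=\min\Big\{\frac1K,\frac1{\sqrt r\kappa}\Big\},\qquad
D_k:=\min_{j\ne k}\|\Ms_j-\Ms_k\|_\F ,
\end{gather*}
with $D_1=\infty$ if $K=1$. We take $n,N,m\ge3$. In both samples, the entries
of the design matrices are $\mathcal N(0,1)$, the noise variables are
$\mathcal N(0,\sigma^2)$, and all of these are independent. The labels are
deterministic, and each class makes up a fraction $\asymp1/K$ of each sample.
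The components are weakly correlated in the following sense.

\begin{assumption}\label{asp}
For all $j\ne k$, both $\|U_j^{\star\top}U_k^\star\|_\F$ and
$\|V_j^{\star\top}V_k^\star\|_\F$ are at most $1/(2K)$.
\end{assumption}

Assumption 1 of \cite{CMPC21} bounds the same quantities by
$1/(2\max\{K,\sqrt K\Gamma\})$, so it implies this one.

\subsection{Theoretical guarantees}

\begin{thm}[Exact recovery]\label{thm:exact}
In the setting of Section~\ref{sec:assumptions}, let $\sigma=0$ and
\begin{equation}\label{eq:samples}
N\ge CK^2nr\max\{\Gamma^2\rho^{-2},\,K\log N\},\qquad
m\ge CK^6r^2\Gamma^8\rho^{-2}\log n\,\log^2m
\end{equation}
for a large enough constant $C$. With probability $1-O(1/\log n)$, after a
permutation of the estimates,
\[
\|X_k^t-\Ms_k\|_\F\le(1-\eta_kp_k/50)^t\,\|\Ms_k\|_\F
\qquad\text{for all $k$ and all $t\ge0$.}
\]
\end{thm}

\begin{thm}[Stable recovery]\label{thm:stable}
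In the setting of Section~\ref{sec:assumptions}, assume \eqref{eq:samples} and
$\sigma\le c\rho\min_k\|\Ms_k\|_\F$ for a small enough constant $c$. With
probability $1-O(1/\log n)$, after a permutation of the estimates,
\[
\|X_k^t-\Ms_k\|_\F\le(1-\eta_kp_k/50)^t\,\|\Ms_k\|_\F+C\Phi_k
\qquad\text{for all $k$ and all $t\ge0$,}
\]
where
\begin{equation}\label{eq:floor}
\Phi_k:=\sigma\sqrt{\frac{nrK^3\log N}{N}}+\frac{K\sigma^3}{D_k^2}.
\end{equation}
\end{thm}

\paragraph{Comparison with the original statements.}
Theorems 1 and 2 of \cite{CMPC21} have the same noise condition and the same
parameter range \eqref{eq:params}. They require
\[
N\gtrsim K^3r^2\kappa^2\Gamma^2\max\{K^2\Gamma^4,r\kappa^2\}\,n\log N,\qquad
m\gtrsim K^8r^2\Gamma^{12}\rho^{-2}\log n\,\log^3m ,
\]
which implies \eqref{eq:samples} because $\rho^{-2}=\max\{K^2,r\kappa^2\}$.
Their error floor has $K\sigma^2/D_k$ in place of $K\sigma^3/D_k^2$. Since
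$D_k\ge\frac12\min_j\|\Ms_j\|_\F\ge\sigma$ by \eqref{eq:geometry} below,
Theorems~\ref{thm:exact} and~\ref{thm:stable} contain the original results.

\section{Prior work}

\paragraph{Mixed matrix sensing.}
The algorithm and its guarantees are due to \cite{CMPC21}, whose proof is the
only earlier one known to us. We keep its division into three stages and
several of its devices: the Gram matrix bound behind \eqref{eq:geometry}, the
treatment of noise as an extra Gaussian coordinate, and the use of $w$ to split
the gradient into a main term, a mislabeling term and a sampling error.

\paragraph{Tensor methods.}
The moments in Stage 2 come from \cite{SJA16,YCS16}, and their derivation by
Gaussian integration by parts follows \cite{SJA16}. Whitening followed by
orthogonal tensor decomposition is the framework of \cite{AGHKT14}. Our
perturbation argument is a compact version of the usual one for that framework.

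\paragraph{Scaled gradient descent.}
Tong, Ma and Chi \cite{TMC21} analyze the untruncated iteration through a
distance between optimally aligned factors. Li and Huang \cite{LH26} follow
the error of the product in spectral norm, and show that $O(nr\kappa^2)$
samples suffice for a single matrix. The quadratic bound on the normal
component of the error, which we reprove within Lemma~\ref{lem:step}, is known
from Riemannian optimization \cite{WCCL16}.

\paragraph{Uniform bounds for discontinuous gradients.}
Covering arguments for median-truncated gradients and for sign gradients of
low-rank models appear in \cite{LCZL20} and \cite{MF21}. Lemma~\ref{lem:uniform}
uses the classical bracketing method \cite[Section 2.4]{vdVW96}. Writing a
function as a mixture of indicators is also classical, and Li, Ruan and Zhang
\cite{LRZ27} recently used it for robust phase retrieval. Uniform bounds for
selected counts and feature sums, based on VC dimension, are used in
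\cite{CS26}. We claim no novelty for these techniques. Our contribution is to
use them to shorten the analysis of this algorithm.

\section{Analysis}\label{sec:analysis}

Multiplying all responses by a positive number multiplies every $X_k^t$ by
that number. We may therefore assume from now on that
$\min_k\|\Ms_k\|_\F=1$, and hence that $\sigma\le1$. Then
\begin{equation}\label{eq:normal}
\|\Ms_k\|_\F\le\Gamma,\qquad \sigma_{r_k}(\Ms_k)\ge\rho ,
\end{equation}
and every response is a centered Gaussian variable of variance at most
$2\Gamma^2$. We state one result for each stage, all under the assumptions of
Section~\ref{sec:assumptions}. The proofs are in Appendix~\ref{app:proofs}.

\paragraph{Stage 1.}
We measure the quality of $U$ and $V$ by
$\err:=\max_k\|\Ms_k-UU^\top\Ms_kVV^\top\|_\F$.

\begin{thm}\label{thm:1}
If $N\ge3n$, then $\err\lesssim K\Gamma\sqrt{nr/N}$ with probability at least
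$1-2e^{-n}$.
\end{thm}

\paragraph{Stage 2.}
Here the randomness is that of the second sample and of the tensor method.

\begin{thm}\label{thm:2}
Fix $U,V$ with $\err\le1/(4K)$. Suppose that
\[
\omega:=K^3r\,\Gamma^4\log m\,\sqrt{\frac{\log n}{m}}\le\frac cK
\]
for a small enough constant $c$. With probability $1-O(1/\log n)$, after a
permutation, $\|X_k^0-\Ms_k\|_\F\lesssim\err+\omega$ for all $k$.
\end{thm}

\paragraph{Stage 3.}
The last result is uniform over starting points, which may therefore depend on
the data.

\begin{thm}\label{thm:3}
There are constants $\eps\in(0,1)$ and $C$ for which the following holds. Let
$\sigma\le\eps\rho$ and $N\ge CnrK^3\log N$. With probability at least
$1-e^{-n}$, for all $k$ and all starting points with
$\|X_k^0-\Ms_k\|_\F\le\eps\rho$, the iterates are well defined and
\[
\|X_k^t-\Ms_k\|_\F\le(1-\eta_kp_k/50)^t\,\|X_k^0-\Ms_k\|_\F+C\Phi_k
\qquad\text{for all }t\ge0 .
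\]
\end{thm}

\paragraph{Proof of Theorems~\ref{thm:exact} and~\ref{thm:stable}.}
By \eqref{eq:samples} and Theorem~\ref{thm:1}, both $\err$ and $\omega$ are
$O(\rho/\sqrt C)$ outside an event of probability $2e^{-n}$. Recall that
$\rho\le1/K$. For large $C$ we can thus apply Theorem~\ref{thm:2}
conditionally on the first sample, and obtain
$\|X_k^0-\Ms_k\|_\F\le\eps\rho\le\|\Ms_k\|_\F$ for all $k$.
Theorem~\ref{thm:3} and a union bound give Theorem~\ref{thm:stable} with
$c=\eps$. Theorem~\ref{thm:exact} is the case $\sigma=0$. \qed

\section{Discussion}

Section 6 of \cite{CMPC21} asks for a better dependence on the rank and the
condition number, and mentions the single-matrix rate $nr^2\kappa^2$ for
comparison. For bounded $K$ and $\Gamma$, condition \eqref{eq:samples} reaches
that rate up to logarithms. We do not know whether the rate $nr\kappa^2$ of
\cite{LH26} extends to mixtures, and we have not optimized the powers of $K$
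and $\Gamma$. The second term in \eqref{eq:floor} comes from samples of other
classes that survive truncation. These affect the population gradient, so
sharper concentration alone would not remove that term.

\appendix

\section{The tensor method for mixed linear regression}\label{app:tensor}

Define the Hermite tensors of a vector $a$ by $\He_2(a):=aa^\top-I$ and
\[
\He_3(a)_{jkl}:=a_ja_ka_l-a_j\ind\{k=l\}-a_k\ind\{j=l\}-a_l\ind\{j=k\}.
\]
In this notation the method of \cite{YCS16}, as used in \cite{CMPC21}, is the
following.
\begin{enumerate}
\item Assign each index to $I_1$ or $I_2$ by a fair coin, and form
\[
\widehat S:=\frac1{2|I_1|}\sum_{i\in I_1}(y_i')^2\,\He_2(a_i),\qquad
\widehat T:=\frac1{6|I_2|}\sum_{i\in I_2}(y_i')^3\,\He_3(a_i).
\]
\item Let the diagonal matrix $\Lambda$ hold the $K$ largest singular values
of $\widehat S$, and let $H$ hold the corresponding left singular vectors. Put
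$W:=H\Lambda^{-1/2}$.
\item Apply the robust tensor power method with deflation
\cite[Algorithm 1]{AGHKT14} to $\widehat T(W,W,W)$. It returns numbers
$\widehat\lambda_k$ and unit vectors $\widehat o_k$. Output
$\widehat\beta_k:=\widehat\lambda_kH\Lambda^{1/2}\widehat o_k$ for
$1\le k\le K$.
\end{enumerate}
The subroutine in the last step has the following guarantee.

\begin{fact}[{\cite[Theorem 5.1]{AGHKT14}}]\label{fact:power}
Let $o_1,\dots,o_K$ be an orthonormal basis of $\R^K$, let
$\lambda_1,\dots,\lambda_K>0$, and let $T$ be a symmetric tensor with
$\|T-\sum_k\lambda_ko_k^{\otimes3}\|\le\xi\le c\lambda_{\min}/K$. Run the
robust tensor power method on $T$ with $\mathsf{poly}(K)\log n$ restarts and
at least $C(\log K+\log\log(\lambda_{\max}/\xi))$ iterations. With probability
at least $1-1/n$, after a permutation,
$|\widehat\lambda_k-\lambda_k|\le5\xi$ and
$\|\widehat o_k-o_k\|_2\le8\xi/\lambda_k$ for all $k$.
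\end{fact}

The numbers of restarts and iterations are left implicit in \cite{CMPC21}, and
we take them as in Fact~\ref{fact:power}. In our application
$\lambda_{\max}/\xi\lesssim\sqrt m$, so $O(\log K+\log\log m)$ iterations are
enough.

\section{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

Let $\bar U:=[U_1^\star,\dots,U_K^\star]$ and
$\bar V:=[V_1^\star,\dots,V_K^\star]$. By Assumption~\ref{asp}, their Gram
matrices are within $1/2$ of the identity in Frobenius norm. Both therefore
have full column rank, with singular values at least $1/\sqrt2$. Since
$\sum_kx_k\Ms_k=\bar U\,\diag(x_k\Sigma_k^\star)\,\bar V^\top$ for every
$x\in\R^K$, it follows that
\begin{equation}\label{eq:geometry}
K\le\bar r=\sum_kr_k\le\min\{Kr,n\},\qquad
\Big\|\sum_kx_k\Ms_k\Big\|_\F\ge\frac{\|x\|_2}2,\qquad D_k\ge\frac12 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:1}}

For unit vectors $u,v$, the variable $y_i\,u^\top A_iv$ is a product of two
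Gaussians and has subexponential norm $O(\Gamma)$.
Fact~\ref{fact:matrix}(a) gives $\|Y-\bar M\|\lesssim\Gamma\sqrt{n/N}$ with
probability at least $1-2e^{-n}$.

Put $\Pi:=I-UU^\top$. The matrix $p_k\Pi U_k^\star\Sigma_k^\star$ is a block of
$\Pi\bar U\diag(p_j\Sigma_j^\star)$, so
\[
p_k\|\Pi\Ms_k\|\le\|\Pi\bar U\diag(p_j\Sigma_j^\star)\|
\le\sqrt2\,\|\Pi\bar M\|\le2\sqrt2\,\|Y-\bar M\|.
\]
The second inequality uses the singular values of $\bar V$, and the third is
Fact~\ref{fact:matrix}(b). As $\Pi\Ms_k$ has rank at most $r$, we get
$\|\Pi\Ms_k\|_\F\lesssim K\Gamma\sqrt{nr/N}$. The same bound holds for
$\|\Ms_k(I-VV^\top)\|_\F$ by transposition. The sum of these two norms bounds
$\|\Ms_k-UU^\top\Ms_kVV^\top\|_\F$. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

We have $\|\beta_k\|_2\le\Gamma$, and \eqref{eq:geometry} gives
\begin{equation}\label{eq:indep}
\Big\|\sum_kx_k\beta_k\Big\|_2
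=\Big\|\sum_kx_kUU^\top\Ms_kVV^\top\Big\|_\F
\ge\Big(\frac12-\sqrt K\,\err\Big)\|x\|_2\ge\frac{\|x\|_2}4 .
\end{equation}
For a sample $(a,y')$ of class $k$, the pair is jointly Gaussian with
$a\sim\mathcal N(0,I_d)$ and $\E[y'a]=\beta_k$. Thus $y'-\ip{a}{\beta_k}$ is
independent of $a$. Gaussian integration by parts in $a$, in the form
$\E[f(a)\He_j(a)]=\E[\nabla^jf(a)]$, yields
\begin{equation}\label{eq:moments}
\E[(y')^2\He_2(a)]=2\beta_k\beta_k^\top,\qquad
\E[(y')^3\He_3(a)]=6\beta_k^{\otimes3}.
\end{equation}

Set $\nu:=\omega/(K\Gamma)^2=Kr\Gamma^2\log m\sqrt{(\log n)/m}$. Let $q_k$ and
$q_k'$ be the proportions of class $k$ in $I_1$ and $I_2$. By Hoeffding's
inequality and $K\le n$, with probability $1-O(1/n)$ the coins halve every
class up to a relative error $O(\sqrt{K(\log n)/m})$. We condition on such a
split, for which
\[
|I_1|\asymp|I_2|\asymp m,\qquad q_k\asymp q_k'\asymp1/K,\qquad
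|q_k'/q_k-1|\lesssim\nu .
\]

\paragraph{Step 1: whitening.}
Let $B:=[\sqrt{q_1}\beta_1,\dots,\sqrt{q_K}\beta_K]$. Then
$\E\widehat S=BB^\top$ by \eqref{eq:moments}. Also $\|B\|\le\Gamma$, and
$\sigma_K(B)\gtrsim K^{-1/2}$ by \eqref{eq:indep}.

Multiply the $i$-th summand of $\widehat S$ by
$\ind\{(y_i')^2\le C\Gamma^2\log m\}$, which vanishes with probability at most
$m^{-2}$. This changes $\widehat S$ with probability at most $1/m\le1/\log n$.
By Cauchy--Schwarz it changes the mean by $O(\Gamma^2/m)$ in spectral norm. The
new summands satisfy the hypothesis of Fact~\ref{fact:matrix}(a) with
$b\lesssim\Gamma^2\log m$. Taking $t=\log n$ there and using $d\le K^2r^2$, we
obtain, with probability $1-O(1/\log n)$,
\[
\|\widehat S-BB^\top\|\lesssim\nu .
\]
Condition on samples in $I_1$ for which this holds. As $K\nu$ is small, Weyl's
inequality shows that the entries of $\Lambda$ are positive eigenvalues of
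$\widehat S$, with $\|\Lambda\|\lesssim\Gamma^2$ and
$\|\Lambda^{-1}\|\lesssim K$. Hence $W^\top\widehat SW=I$, and the $K\times K$
matrix $F:=W^\top B$ satisfies $\|FF^\top-I\|\lesssim K\nu$. Replacing the
singular values of $F$ by $1$ gives an orthogonal matrix $O$ with
$\|F-O\|\lesssim K\nu$. Denote the columns of $F$ and $O$ by $f_k$ and $o_k$.

\paragraph{Step 2: the whitened tensor.}
By \eqref{eq:moments}, $\widehat T(W,W,W)$ has mean
$\sum_k\lambda_kf_k^{\otimes3}$, where
$\lambda_k:=q_k'q_k^{-3/2}\asymp\sqrt K$. The tensor
$\He_3(a)(H,H,H)=\He_3(H^\top a)$ has $K^3$ entries, each with bounded fourth
moment. Applying $\Lambda^{-1/2}$ along three modes multiplies a squared
Frobenius norm by $O(K^3)$ at most. Therefore
\[
\E\Big\|\widehat T(W,W,W)-\sum_k\lambda_kf_k^{\otimes3}\Big\|_\F^2
\lesssim\frac{K^6\Gamma^6}{m}.
\]
By Markov's inequality this deviation is $O(\omega/\Gamma)$ with probability at
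least $1-1/\log n$. Moreover, for every unit vector $x$,
\[
\Big|\sum_k\lambda_k\big(\ip{f_k}{x}^3-\ip{o_k}{x}^3\big)\Big|
\lesssim\sqrt K\,\|F-O\|\sum_k\big(\ip{f_k}{x}^2+\ip{o_k}{x}^2\big)
\lesssim K^{3/2}\nu\le\frac\omega\Gamma .
\]
Since $\omega\le c/K$, Fact~\ref{fact:power} applies with $\xi=C\omega/\Gamma$.
After a permutation,
\[
\|\widehat\lambda_k\widehat o_k-\lambda_kf_k\|_2
\le13\xi+\lambda_k\|F-O\|\lesssim\omega/\Gamma .
\]

\paragraph{Step 3: returning to matrices.}
Multiply the vector in the last display by $H\Lambda^{1/2}$, which has norm
$O(\Gamma)$. Since $\lambda_kH\Lambda^{1/2}f_k=(q_k'/q_k)HH^\top\beta_k$, we
get $\|\widehat\beta_k-HH^\top\beta_k\|_2\lesssim\omega+\Gamma\nu\lesssim\omega$.
By Fact~\ref{fact:matrix}(b),
\[
\|(I-HH^\top)\beta_k\|_2
\le\frac{\|(I-HH^\top)BB^\top\|}{\sqrt{q_k}\,\sigma_K(B)}
\lesssim K\nu\le\omega .
\]
Hence $\|\widehat\beta_k-\beta_k\|_2\lesssim\omega$. Finally, $X_k^0$ is at
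least as close to $U\mat(\widehat\beta_k)V^\top$ as $\Ms_k$ is, so
\[
\|X_k^0-\Ms_k\|_\F\le2\|U\mat(\widehat\beta_k)V^\top-\Ms_k\|_\F
\le2\|\widehat\beta_k-\beta_k\|_2+2\,\err .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:3}}

We choose $\eps$ small at the end, and no implied constant depends on it. Work
on the event of Lemma~\ref{lem:uniform}. The condition on $N$ ensures that the
number $\delta$ in that lemma is at most $\eps/K$. Fix $k$ and an iterate
$X=LR^\top$. Put $\Delta:=X-\Ms_k$ and $x:=\|\Delta\|_\F$, and suppose that
$x\le\eps\rho$.

\paragraph{Step 1: the truncated gradient.}
We claim that, for some number $w_0$ and some matrix $E$,
\begin{equation}\label{eq:gradient}
G(X)=p_k(w_0\Delta+E),\qquad 0.03\le w_0\le0.5,\qquad
\|E\|_{\F,r}\lesssim\eps x+\Phi_k .
\end{equation}
Let $s_j:=(\|X-\Ms_j\|_\F^2+\sigma^2)^{1/2}$, $s:=s_k$ and $\tau:=\tau(X)$.
Then $s\le2\eps/K$, while $s_j\ge D_k/2\ge1/4\ge s$ for $j\ne k$. If $s=0$,
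all residuals of class $k$ vanish. In that case $\tau=0$ and $G(X)=\Delta=0$,
so \eqref{eq:gradient} holds.

Suppose that $s>0$. In the notation of Lemma~\ref{lem:uniform},
\[
e_i(X)=s_j\ip{z_i}{u_j}\quad\text{for }i\in\Omega_j,\qquad
u_j:=(X-\Ms_j,-\sigma)/s_j\in\mathcal S .
\]
By \eqref{eq:count}, the fraction of all samples with $|e_i(X)|\le3s/2$ is at
least $p_k(0.86-\delta)\ge0.8p_k$. By \eqref{eq:count} and
$\Pr(|g|\le t)\le t$, the fraction with $|e_i(X)|\le s/2$ is at most
$p_k/2+2s+\delta<0.6p_k$. Thus $s/2\le\tau\le3s/2$. The function $w$ is
increasing, with $w(1/2)=0.0308\ldots$ and $w(3/2)=0.4778\ldots$, so
$w_0:=w(\tau/s)$ lies in the stated range.

Apply \eqref{eq:trunc} to each class $j$ with $t=\tau/s_j\le3/2$, multiply by
$p_js_j$, and sum. This gives
\[
\Big\|G(X)-\sum_jp_j\,w(\tau/s_j)\,(X-\Ms_j)\Big\|_{\F,r}\le\delta\tau .
\]
Since $w(t)\le t^2\,\Pr(|g|\le t)\le t^3$, the terms with $j\ne k$ have total
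Frobenius norm at most $\sum_{j\ne k}p_j\tau^3/s_j^2\lesssim s^3/D_k^2$.
Dividing by $p_k$ and using $s\le x+\sigma$, we obtain
\[
\|E\|_{\F,r}\lesssim K\delta(x+\sigma)+\frac{K(x^3+\sigma^3)}{D_k^2}
\lesssim\eps x+\Phi_k ,
\]
as claimed.

\paragraph{Step 2: the recursion.}
Let $\theta:=\eta_kp_k\le1.3$ and $a:=\theta w_0$, so that
$0.03\,\theta\le a\le2/3$ and $\eta_kG(X)=a\Delta+\theta E$. The hypotheses
give $\Phi_k\lesssim K\delta\sigma+K\sigma^3\lesssim\eps^2\rho$. By
\eqref{eq:gradient},
\[
\|\eta_kG(X)\|_{\F,r}\lesssim\theta(x+\Phi_k)\lesssim\eps\rho .
\]
Lemma~\ref{lem:step} applies by \eqref{eq:normal}, and it bounds the error
$x^+$ of the next iterate by
\[
x^+\le(1-0.03\,\theta)x+C\theta(\eps x+\Phi_k)
\le(1-\theta/50)x+C\theta\Phi_k
\]
when $\eps$ is small. For small $\eps$ we also have $50C\Phi_k\le\eps\rho$,
and so $x^+\le\eps\rho$. The inequality therefore holds at every step.
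Summing the geometric series proves the theorem. \qed

\section{Technical lemmas}

\paragraph{Uniform concentration.}
Write $\zeta_i=\sigma g_i$, where the $g_i$ are independent standard normal
variables, independent of the design. Then $z_i:=(A_i,g_i)$ is a standard
Gaussian vector in $\R^{n_1\times n_2}\times\R$. For a function of $z=(A,g)$,
let $\Eh_j$ denote its average over the points $z_i$ with $i\in\Omega_j$. Put
\[
\mathcal S:=\{(Z,b):\rank(Z)\le2r,\ \|Z\|_\F^2+b^2=1\}.
\]

\begin{lem}\label{lem:uniform}
Let $\delta:=C\sqrt{nrK\log N/N}$ for a large enough constant $C$, and suppose
that $\delta\le1$. With probability at least $1-e^{-n}$, for all $j$, all
$u=(Z,b)\in\mathcal S$ and all $0\le t\le2$,
\begin{align}
\big|\Eh_j\,\ind\{|\ip{z}{u}|\le t\}-\Pr(|g|\le t)\big|&\le\delta,
\label{eq:count}\\
\big\|\Eh_j\big[\ip{z}{u}\,\ind\{|\ip{z}{u}|\le t\}\,A\big]-w(t)Z\big\|_{\F,r}
&\le\delta t .\label{eq:trunc}
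\end{align}
\end{lem}

\paragraph{One scaled step.}
The next lemma is deterministic, and $G$ is an arbitrary matrix.

\begin{lem}\label{lem:step}
Let $M$ have rank $\ell\le r$ and $\sigma_\ell(M)\ge\rho$. Let $L$ and $R$ have
$\ell$ columns, and suppose that $\Delta:=LR^\top-M$ has
$\|\Delta\|_\F\le\rho/2$. Then the step \eqref{eq:update} is well defined, and
for every $0\le a\le2/3$,
\[
\|L^+(R^+)^\top-M\|_\F\le(1-a)\|\Delta\|_\F+2\|\eta G-a\Delta\|_{\F,r}
+\frac{a\|\Delta\|_\F^2+2\|\eta G\|_{\F,r}^2}{\rho}.
\]
\end{lem}

\paragraph{Standard facts.}
We also use a covering bound and two familiar matrix estimates.

\begin{fact}[{\cite[Lemma 3.1]{CP11}}]\label{fact:net}
For $0<\gamma\le1$, the set of $n_1\times n_2$ matrices of rank at most $\ell$
and unit Frobenius norm contains a $\gamma$-net, in that norm, with at most
$(9/\gamma)^{(n_1+n_2+1)\ell}$ points.
\end{fact}

\begin{fact}\label{fact:matrix}
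(a) Let $Z_1,\dots,Z_\ell$ be independent random $d_1\times d_2$ matrices.
Suppose that $u^\top Z_iv$ has subexponential norm at most $b$ for all unit
vectors $u,v$. If $t\ge0$ and $\ell\ge d_1+d_2+t$, then with probability at
least $1-2e^{-t}$,
\[
\Big\|\frac1\ell\sum_i(Z_i-\E Z_i)\Big\|\lesssim b\sqrt{\frac{d_1+d_2+t}{\ell}} .
\]
(b) If $\rank(S)\le\ell$ and $P$ projects onto the $\ell$ leading left singular
vectors of $\widehat S$, then $\|(I-P)S\|\le2\|\widehat S-S\|$.
\end{fact}

\begin{proof}
For (a), the spectral norm is at most twice the maximum of the bilinear form
over $1/4$-nets of the two spheres. These nets can be chosen to give at most
$9^{d_1+d_2}$ pairs. Apply Bernstein's inequality to each pair; see
\cite[Sections 2.8 and 4.4]{Ver18}. For (b), use the triangle inequality and
$\|(I-P)\widehat S\|=\sigma_{\ell+1}(\widehat S)\le\|\widehat S-S\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:uniform}}

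Let $\mathcal M$ be the net of Fact~\ref{fact:net} with $\ell=r$ and
$\gamma=1/4$. A matrix of rank at most $2r$ is a sum of two matrices of rank at
most $r$ and no larger Frobenius norm. Hence
$\|X\|_{\F,r}\le\max_{\Theta\in\mathcal M}\ip{X}{\Theta}+\frac12\|X\|_{\F,r}$
for every $X$, that is,
\begin{equation}\label{eq:netnorm}
\|X\|_{\F,r}\le2\max_{\Theta\in\mathcal M}\ip{X}{\Theta}.
\end{equation}
Let $h(z)$ be either the constant $1$ or $\ip{A}{\Theta}$ for some
$\Theta\in\mathcal M$. For $u\in\mathcal S$ and a closed interval
$J\subseteq[-2,2]$, put $f_{u,J}(z):=\ind\{\ip{z}{u}\in J\}\,h(z)$. We show
that, with the stated probability,
\begin{equation}\label{eq:intervals}
|(\Eh_j-\E)f_{u,J}|\le\delta/4\qquad\text{for all }j,h,u,J .
\end{equation}

Every $u\in\mathcal S$ has the form $(Z'\cos\varphi,\sin\varphi)$ with
$\rank(Z')\le2r$ and $\|Z'\|_\F=1$. So by Fact~\ref{fact:net}, $\mathcal S$
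contains an $N^{-3}$-net with $N^{O(nr)}$ points. Round $u$ to a point $u_0$ of
this net, and round the endpoints of $J$ to a grid of mesh $N^{-3}$ to get
$J_0$. The indicators in $f_{u,J}$ and $f_{u_0,J_0}$ agree outside the set
\[
\mathcal B:=\big\{z:\ \ip{z}{u_0}\text{ is within }N^{-3}(1+\|z\|_2)
\text{ of an endpoint of }J_0\big\}.
\]
Thus $|f_{u,J}-f_{u_0,J_0}|\le\bar f:=\ind_{\mathcal B}\,|h|$, and
\begin{equation}\label{eq:bracket}
|(\Eh_j-\E)f_{u,J}|
\le|(\Eh_j-\E)f_{u_0,J_0}|+|(\Eh_j-\E)\bar f|+2\,\E\bar f .
\end{equation}
On $\mathcal B$, either $\|z\|_2>N^2$, or the standard normal variable
$\ip{z}{u_0}$ lies in a fixed set of length at most $8/N$. Since
$\E\|z\|_2^2\le n^2+1\le2N^2$, we get $\Pr(\mathcal B)\lesssim1/N$. By
Cauchy--Schwarz, $\E\bar f\lesssim N^{-1/2}$, so the last term of
\eqref{eq:bracket} is at most $\delta/12$.

Both $f_{u_0,J_0}$ and $\bar f$ are dominated by $|h|$, so they have
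subgaussian norm $O(1)$. By Hoeffding's inequality \cite[Theorem 2.6.2]{Ver18},
each of the other two terms exceeds $\delta/12$ with probability at most
$2\exp(-cN\delta^2/K)$. These terms depend only on $(j,h,u_0,J_0)$, for which
there are $N^{O(nr)}$ choices. A union bound proves \eqref{eq:intervals}.

The case $h=1$, $J=[-t,t]$ gives \eqref{eq:count}. For $h=\ip{A}{\Theta}$,
integrating \eqref{eq:intervals} as in \eqref{eq:layer} gives
\[
\big|(\Eh_j-\E)\big[\ip{z}{u}\,\ind\{|\ip{z}{u}|\le t\}\,\ip{A}{\Theta}\big]\big|
\le\delta t/2 .
\]
The expectation here is $w(t)\ip{Z}{\Theta}$, because
$\E[A\mid\ip{z}{u}]=\ip{z}{u}Z$. Now \eqref{eq:trunc} follows from
\eqref{eq:netnorm}. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

The matrix $X:=LR^\top$ has $\sigma_\ell(X)\ge\rho/2$. Hence $L$ and $R$ have
full column rank, and $X^\dagger=R(R^\top R)^{-1}(L^\top L)^{-1}L^\top$ has
spectral norm at most $2/\rho$. Let $P$ and $Q$ project onto the column and row
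spaces of $X$, and put $P_\perp:=I-P$ and $Q_\perp:=I-Q$. Multiplying the two
updates in \eqref{eq:update} gives
\[
L^+(R^+)^\top=X-\eta(PG+GQ)+\eta^2GX^\dagger G .
\]
Put $E:=\eta G-a\Delta$. Since
$P\Delta+\Delta Q=\Delta+P\Delta Q-P_\perp\Delta Q_\perp$, this becomes
\[
L^+(R^+)^\top-M=\big[(1-a)\Delta-aP\Delta Q\big]+aP_\perp\Delta Q_\perp
-(PE+EQ)+\eta^2GX^\dagger G .
\]
We bound the Frobenius norms of the four terms in turn.
\begin{itemize}
\item The bracket is the orthogonal sum of $(1-2a)P\Delta Q$ and
$(1-a)(\Delta-P\Delta Q)$. As $|1-2a|\le1-a$, its norm is at most
$(1-a)\|\Delta\|_\F$.
\item From $P_\perp X=0$ and $XQ_\perp=0$ we get
\[
P_\perp\Delta Q_\perp=-P_\perp MM^\dagger MQ_\perp
=-P_\perp\Delta M^\dagger\Delta Q_\perp .
\]
So the second term has norm at most $a\|\Delta\|_\F^2/\rho$.
\item The third term has norm at most $2\|E\|_{\F,r}$.
\item The last term equals $(\eta GQ)X^\dagger(\eta PG)$, so its norm is at
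most $2\|\eta G\|_{\F,r}^2/\rho$.
\end{itemize}
Adding the four bounds proves the lemma. \qed

\end{document}
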